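# Optimal Decay Rates in the Data-Driven Digital Control of Linear Parabolic Systems using Koopman Eigenvalue Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary controlled diffusion-reaction equation on an interval, with unknown coefficients, is to be stabilized from $L$ samples of one pulse response. The sampling time is fixed. There is one actuator and one sensor, whose modal gains decay at most polynomially. For exact data and all large $L$, Krylov-DMD followed by eigenvalue assignment gives a digital output feedback with growth bound at most $\bar\lambda_L+O(\ln L/L)$. Here $\bar\lambda_L$ is the mean of the first $L$ entries of the doubled list $\lambda_1,\lambda_1,\lambda_2,\lambda_2,\ldots$ of open-loop Koopman eigenvalues. No assumption on the DMD errors is needed. For a sensor at the actuated boundary, this bound is optimal up to the remainder among all linear time-invariant digital output feedbacks that must work for every system consistent with the data. For that sensor, and for distributed sensors with unknown weighting function, the best decay rate under bounded noise is determined asymptotically, including its constant.

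## I. Introduction

**Background and Motivation.** The spectral theory of the Koopman operator for PDEs [11] links modal control with dynamic mode decomposition (DMD) [12]. Deutscher [1] used this link to design state feedback for parabolic systems from data. His Theorem 4 gives exponential stability if the Krylov-DMD errors are small in a sense that excludes spillover (see Remark 1). It does not say whether any amount of data produces such errors, or which decay rates the data allow. The backstepping design of Deutscher and Zimmer [2], for constant nominal coefficients, also assumes small DMD errors.

Katz, Batenkov and Giordano [3] prove super-exponential accuracy of exponential fitting for Sturm–Liouville eigenvalues when the neglected part consists of finitely many modes of small amplitude. They do not close the loop. Data informativity [4] was extended to infinite-dimensional systems with state data in [5]. The sample complexity of stabilization is studied for finite-dimensional systems in [6], [7], and the minimax excess cost of a learned finite-horizon parabolic control in [8]. For known models, sampled-data control is treated in [9] and partial pole placement by low-order controllers in [10]. To my knowledge, the decay rate that finitely many samples can guarantee for a parabolic system has not been determined.

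**Contribution.** This paper determines that rate for the plant of [1] with one actuator, one sensor and a fixed sampling time $t_s$.

Theorem 1 replaces the conditional stability statement of [1] by one without a hypothesis on the DMD errors. It requires enough samples, noise below an explicit level, and a sensor whose modal gains decay at most polynomially. Boundary sensors and almost all pointlike sensors qualify. Finitely many prescribed Koopman eigenvalues are assigned with super-exponential accuracy, and the remaining dynamics obey an explicit bound. The controller is a digital output feedback, so the full state used in [1] is not needed.

Theorems 2 and 3 give the converse. Let $\alpha^*$ be the smallest growth bound that a linear time-invariant (LTI) digital output feedback, of any order, can guarantee from the data. For a sensor at the actuated boundary and $2n$ exact samples,
$$\alpha^*=\frac{\lambda_1+\dots+\lambda_n}{n}+O\Big(\frac{\ln n}{n}\Big).$$
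For $L\to\infty$ samples, noise level $\delta\to0$ and diffusion coefficient $\rho$,
$$-\alpha^*\sim\min\Big\{\frac{\rho\pi^2}{12}L^2,\ \Big(\frac{\rho\pi^2}{12}\Big)^{1/3}\Big(\frac{\ln(1/\delta)}{t_s}\Big)^{2/3}\Big\}.$$
The second formula also holds for admissible distributed sensors whose weighting function is unknown.

Several classical tools are used: polynomial pole placement [13], Padé approximation [14], the pencils of quasi-orthogonal polynomials from the moment problem [15], Tannenbaum's conformal mapping argument for gain margins [16], and Gelfand–Levitan theory [17], [18]. The new step in the converse is to bound the closed-loop spectral radius from below by the uncertainty that the data leave in the trace of the open-loop semigroup.

**Organization.** Section II states the problem. Section III gives the controller, and Section IV estimates the DMD errors. Closed-loop stability is proved in Section V and optimality in Section VI. Section VII evaluates the result for the example of [1].

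## II. Problem Formulation

**Parabolic System.** The plant is that of [1] with one of its two inputs,
$$\begin{aligned}\dot x(z,t)&=\rho x''(z,t)+a(z)x(z,t),\\ x'(0,t)&=q_0x(0,t)+u(t),\qquad x'(1,t)=q_1x(1,t).\end{aligned}\tag{1}$$
The real parameters $\rho>0$, $a\in C[0,1]$, $q_0$, $q_1$ are unknown. The state space is $L_2(0,1)$ with norm $\|\cdot\|$. The input equals $u_k$ on $[kt_s,(k+1)t_s)$, and $x_k=x(\cdot,kt_s)$. A sensor delivers $\mathcal Cx_k$ for $k\ge1$, where $\mathcal C$ is a real bounded linear functional on $C[0,1]$. A *system* $\Sigma$ is a plant together with its sensor.

**Koopman Eigenfunctionals.** Let $\lambda_1>\lambda_2>\dots$ be the eigenvalues of (1) for $u=0$, with orthonormal eigenfunctions $\phi_i$, $\phi_i(0)>0$. The Koopman eigenfunctionals are $\varphi_i[x]=\langle x,\phi_i\rangle$ (see [1]). Put
$$\mu_i=e^{\lambda_it_s},\qquad \beta(\lambda)=\int_0^{t_s}e^{\lambda\tau}\mathrm d\tau,\qquad b_i=-\rho\phi_i(0)\beta(\lambda_i).$$
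Integration of the modal equations gives
$$x_{k+1}=\mathcal Tx_k+bu_k,\qquad \mathcal T\phi_i=\mu_i\phi_i,\qquad b=\sum_i b_i\phi_i.\tag{2}$$
With $c_i=\mathcal C\phi_i$ and $w_i=b_ic_i$, the transfer function is
$$G(s)=\sum_{i\ge1}\frac{w_i}{s-\mu_i}=\sum_{k\ge1}g_ks^{-k},\qquad g_k=\sum_{i\ge1}w_i\mu_i^{k-1}.$$

Fix $\kappa\ge2$. The class $\mathcal B_\Gamma$ consists of the systems with $\rho,\rho^{-1},\|a\|_\infty,|q_0|,|q_1|,\|\mathcal C\|\le\Gamma$ and
$$|w_i|\ge\Gamma^{-1}i^{-\kappa},\qquad i\in\mathbb N.\tag{3}$$
Unless stated otherwise, $C$ denotes positive constants depending only on $\Gamma,\kappa,t_s$, and "large" means larger than such a constant.

The following standard estimates hold uniformly under the parameter bounds:
$$\begin{gathered}|\lambda_i+\rho\pi^2(i-1)^2|\le C,\qquad \lambda_i-\lambda_{i+1}\ge i/C,\qquad \|\phi_i\|_\infty\le C,\\ \min\{\phi_i(0),\ |\phi_i(1)|,\ |\phi_i(z)|+|\phi_i'(z)|\}\ge1/C.\end{gathered}\tag{4}$$
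For large $i$ they follow from the Sturm–Liouville asymptotics [18, Sec. 1.1]. For the other indices they follow from Gronwall's inequality, which also shows that nearly equal eigenvalues could not have orthogonal eigenfunctions.

Thus $|b_i|$ is of exact order $i^{-2}$, and $x_k$ is continuous for $k\ge1$. On the $k$-th sampling interval, $\|x(t)\|\le C(\|x_k\|+|u_k|)$.

**Lemma 1 (Admissible sensors).** *For every plant (1) and a suitable $\Gamma$, condition (3) holds with $\kappa=2$ for evaluation at either boundary. It holds with $\kappa=8$ for the mean value over $[z_-,z_+]$, which is the sensor of [1], for almost every pair $z_-<z_+$.*

*Proof.* The first claim follows from (4). For large $i$, (4) also shows that $\{|\phi_i|\le i^{-3}\}$ consists of $i-1$ intervals of length $O(i^{-3})$ around the zeros of $\phi_i$. On each remaining interval, a primitive $\Phi_i$ of $\phi_i$ is monotone with slope at least $i^{-3}$ in modulus. For fixed $z_-$, the set of $z_+$ with $|\Phi_i(z_+)-\Phi_i(z_-)|\le i^{-6}$ therefore has measure $O(i^{-2})$. Every $\Phi_i$ has finite level sets. The Borel–Cantelli lemma now gives $\inf_i i^6|c_i|>0$ for almost every $z_+$. ∎

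**Data-Driven Stabilization Problem.** One pulse is applied to the system at rest: $x_0=0$, $u_0=1$ and $u_k=0$ for $k\ge1$. The data are
$$y_k=g_k+e_k,\qquad |e_k|\le\delta,\qquad k=1,\dots,L.\tag{5}$$
An *LTI controller* is a real formal series $K=\sum_{j\ge0}K_js^{-j}$, acting by
$$u_0=0,\qquad u_k=-\sum_{j=1}^kK_{k-j}\,\mathcal Cx_j.$$
It need not be rational. The *growth bound* $\alpha(\Sigma,K)$ is the infimum of all $\alpha$ such that $\|x(t)\|\le Me^{\alpha t}\|x_0\|$ for some $M$, all $t\ge0$ and all $x_0\in L_2(0,1)$. Its negative is the *decay rate*.

The task is to compute from (5) a controller whose growth bound is as small as possible for all systems consistent with the data. The answer involves
$$\bar\lambda_\ell=\frac1\ell\sum_{j=1}^\ell\lambda_{\lceil j/2\rceil},\qquad h_\ell=e^{\ell\bar\lambda_\ell t_s}.$$
Summing the first estimate in (4) gives
$$\bar\lambda_\ell=-\frac{\rho\pi^2}{12}(\ell-1)(\ell-2)+O(1).\tag{6}$$

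*Remark 1.* Theorem 4 of [1] assumes $\|\underline\varphi_n[x]-\hat{\underline\varphi}_n[x]\|\le c_\phi\|\underline\varphi_n[x]\|$ for all $x$, where the two vectors collect the first $n$ exact and estimated eigenfunctionals. Inserting $x=\phi_j$, $j>n$, shows that the estimated modes must lie exactly in the span of $\phi_1,\dots,\phi_n$. A mode computed from state snapshots is a nonzero polynomial in $\mathcal T$ applied to the first snapshot. For such modes the hypothesis fails whenever that snapshot contains infinitely many eigenfunctions, as it does after a boundary pulse. ◁

## III. Output Feedback Design

The design uses the first $\ell\le L$ samples. Write $\ell=2n+d$ with $d\in\{1,2\}$. The next section provides a model
$$\hat G(s)=\sum_{k=1}^dy_ks^{-k}+s^{-d}\sum_{i=1}^n\frac{\hat w_i\hat\mu_i^d}{s-\hat\mu_i}\tag{7}$$
with distinct $\hat\mu_i>0$ and real $\hat w_i\ne0$.

Let $\tilde\mu_1,\dots,\tilde\mu_m$ be the desired eigenvalues of the sampled closed loop. They are distinct, nonzero and closed under conjugation, and $0\le m\le2n$. All other closed-loop eigenvalues of the model are placed at zero. Define
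$$\hat P=\prod_{i=1}^n(s-\hat\mu_i),\qquad \hat D=s^{-n}\hat P,\qquad \tilde D=\prod_{j=1}^m(1-\tilde\mu_j/s).$$
The pole placement equation [13] has the following explicit solution.

**Lemma 2 (Feedback gains).** *Let*
$$k_i=\frac{\tilde D(\hat\mu_i)\,\hat\mu_i^{2n-1}}{\hat w_i\hat P'(\hat\mu_i)^2},\qquad S=\hat D\sum_{i=1}^n\frac{k_is}{s-\hat\mu_i},\qquad R=\frac{\tilde D}{\hat D}-\hat GS.\tag{8}$$
*Then $R=\sum_jR_js^{-j}$ and $S=\sum_jS_js^{-j}$ are real polynomials in $1/s$ of degrees at most $n+1$ and $n-1$, and $R_0=1$.*

*Proof.* The claim for $S$ is immediate. Since $S(\hat\mu_i)=k_i\hat\mu_i\hat D'(\hat\mu_i)$ and $\hat D'(\hat\mu_i)=\hat\mu_i^{-n}\hat P'(\hat\mu_i)$, both terms of $R$ have the residue $\tilde D(\hat\mu_i)/\hat D'(\hat\mu_i)$ at $\hat\mu_i$. Hence the only pole of $R$ is $s=0$, with order at most $\max\{m-n,n+d-1\}$. Finally, $R(\infty)=1$. ∎

The controller is $K=S/R$, that is,
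$$u_k=-\sum_{j=1}^{n+1}R_ju_{k-j}-\sum_{j=0}^{n-1}S_j\,\mathcal Cx_{k-j},\qquad k\ge1.\tag{9}$$
Terms with $k-j\le0$ are read from the initial memory of the controller. The memory is zero in the definition of $\alpha(\Sigma,K)$, but Theorem 1 allows any values.

## IV. Krylov-DMD for the Pulse Response

Krylov-DMD is applied to the delay vectors $\mathbf y_k=\operatorname{col}(y_{d+1+k},\dots,y_{d+n+k})$, $k=0,\dots,n$. In this form it coincides with Prony's method. One solves
$$[\mathbf y_0\ \cdots\ \mathbf y_{n-1}]f=-\mathbf y_n\tag{10}$$
and takes the $\hat\mu_i$ as the zeros of $\hat P=s^n+\sum_{j<n}f_js^j$. The amplitudes are determined by $y_k=\sum_i\hat w_i\hat\mu_i^{k-1}$ for $d<k\le d+n$. By (10), this identity then holds for $d<k\le\ell$.

The first $d$ samples are left out of the DMD, which damps the neglected modes. They are retained in the model (7).

For a set $I$ of at most $\ell$ consecutive indices, write
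$$P=\prod_{j\in I}(s-\mu_j),\qquad P_i=\frac P{s-\mu_i},\qquad \Pi_i=\prod_{j\in I\setminus\{i\}}\max\{\mu_i,\mu_j\}.$$
Also put $\mathcal Z=\{s\in\mathbb C:|s-\mu_j|\ge\mu_j/\ell\text{ for all }j\in\mathbb N\}$.

**Lemma 3 (Perturbed zeros).** *For large $\ell$ the following hold.*

*(a) $\Pi_i/C\le|P_i(\mu_i)|\le\Pi_i$. If $|s/\mu_i-1|$ and all $|\mu_j^\#/\mu_j-1|$ are at most $\sigma\le1/\ell$, then $\prod_{j\in I\setminus\{i\}}(s-\mu_j^\#)=P_i(\mu_i)e^{O(\ell\sigma)}$.*

*(b) Let $\nu_j$ be real with $\nu=\sum_{j\in I}|\nu_j|\le1/(2\ell)$. Then $P^\#=P+\sum_j\nu_j\mu_jP_j$ has simple real zeros $\mu_j^\#$ with $|\mu_j^\#/\mu_j-1|\le2\nu$, and $|P^\#/P-1|\le\ell\nu$ on $\mathcal Z$.*

*Proof.* By (4), $\mu_{j+1}/\mu_j\le\vartheta$ for a uniform $\vartheta<1$. Hence
$$1-\vartheta^{|i-j|}\le\frac{|\mu_i-\mu_j|}{\max\{\mu_i,\mu_j\}}\le1.$$
This gives the first claim of (a). It also shows that the perturbation multiplies each factor by $1+O(\sigma)$, which gives the second.

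For (b), use $P^\#/P-1=\sum_j\nu_j\mu_j/(s-\mu_j)$. The discs $|s-\mu_j|\le\mu_j/\ell$ are disjoint. For $\nu>0$, the sum therefore has modulus at most $1/2$ on each circle $|s-\mu_j|=2\nu\mu_j$. By Rouché's theorem each circle encloses one zero, which is real by symmetry. The bound on $\mathcal Z$ is immediate. ∎

In the rest of this section and in Section V, $I=\{1,\dots,n\}$ and $D=s^{-n}P$.

**Lemma 4 (Krylov-DMD errors).** *Let $\Sigma\in\mathcal B_\Gamma$, let $\ell$ be large and let $\delta\le h_\ell$. Then (10) is uniquely solvable, the $\hat\mu_i$ are real and distinct, and*
$$\Big|\frac{\hat\mu_i}{\mu_i}-1\Big|+\Big|\frac{\hat w_i}{w_i}-1\Big|+\sup_{\mathcal Z}\Big|\frac{\hat P}{P}-1\Big|\le e^{-\ell/C},\qquad i\le n.\tag{11}$$
*For $|s|\ge2\mu_{n+1}$,*
$$|D\hat D(G-\hat G)|\le C\ell h_\ell\,|s|^{-1}\max\{1,|s|^{-\ell}\}.\tag{12}$$

*Proof.* On polynomials of degree less than $2n$, define linear functionals by $\mathcal M[s^k]=y_{d+1+k}$ and $\mathcal N[s^k]=e_{d+1+k}$. With $W_i=w_i\mu_i^d$,
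$$\mathcal M[\psi]=\sum_{i\le n}W_i\psi(\mu_i)+\mathcal E[\psi],\qquad \mathcal E[\psi]=\sum_{k>n}W_k\psi(\mu_k)+\mathcal N[\psi].\tag{13}$$
Here $|\mathcal N[\psi]|\le\delta\|\psi\|_1$, where $\|\psi\|_1$ is the sum of the moduli of the coefficients.

Put $\Pi=\mu_1\cdots\mu_n$, so that $h_\ell=\Pi^2\mu_{n+1}^d$. For $k>n$ one has $|P(\mu_k)|\le\Pi$ and $|P_i(\mu_k)|\le\Pi/\mu_i$. Moreover, $\sum_{k>n}|W_k|\le C\mu_{n+1}^d$ and $\|P\|_1,\|P_i\|_1\le\prod_j(1+\mu_j)\le C$. Hence
$$\mu_i|\mathcal E[PP_i]|+\mu_i\mu_j|\mathcal E[P_iP_j]|\le Ch_\ell.\tag{14}$$

*Eigenvalues.* Equation (10) is equivalent to $\mathcal M[\hat PP_i]=0$ for $i\le n$. With $\hat P=P+\sum_j\nu_j\mu_jP_j$, it reads
$$W_i\mu_i^2P_i(\mu_i)^2\,\nu_i+\sum_j\mu_i\mu_j\mathcal E[P_iP_j]\,\nu_j=-\mu_i\mathcal E[PP_i].$$
Since $\mu_i\Pi_i\ge\Pi$, Lemma 3(a), (3) and (4) give
$$|W_i|\mu_i^2P_i(\mu_i)^2\ge C^{-1}n^{-\kappa}(\mu_n/\mu_{n+1})^dh_\ell\ge e^{\ell/C}h_\ell.\tag{15}$$
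By (14) and (15), the system is strictly diagonally dominant, and its solution satisfies $\sum_i|\nu_i|\le e^{-\ell/C}$. Lemma 3(b) gives the claims on $\hat\mu_i$ and $\hat P$.

*Amplitudes.* With $\hat W_i=\hat w_i\hat\mu_i^d$ one also has
$$\mathcal M[\psi]=\sum_{i\le n}\hat W_i\psi(\hat\mu_i).\tag{16}$$
Let $\hat P_i=\hat P/(s-\hat\mu_i)$. Inserting $\psi=P_i\hat P_i$ in (13) and (16) yields
$$\hat W_iP_i(\hat\mu_i)\hat P_i(\hat\mu_i)=W_iP_i(\mu_i)\hat P_i(\mu_i)+\mathcal E[P_i\hat P_i].$$
By Lemma 3(a), each polynomial value here equals $P_i(\mu_i)(1+O(e^{-\ell/C}))$. As in (14), $\mu_i^2|\mathcal E[P_i\hat P_i]|\le Ch_\ell$. Thus (15) completes the proof of (11).

*Transfer function.* As in the Padé remainder formula, insert
$$\psi_s(\mu)=\frac{(P\hat P)(s)-(P\hat P)(\mu)}{s-\mu}$$
in (13) and (16). This gives
$$(P\hat P)(s)\Big[\sum_{i\ge1}\frac{W_i}{s-\mu_i}-\sum_{i\le n}\frac{\hat W_i}{s-\hat\mu_i}\Big]=\sum_{k>n}\frac{W_k(P\hat P)(\mu_k)}{s-\mu_k}-\mathcal N[\psi_s].$$
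For $|s|\ge2\mu_{n+1}$, the sum on the right is bounded by $Ch_\ell/|s|$. Also $\|\psi_s\|_1\le C\ell\max\{1,|s|\}^{2n-1}$. The bracket differs from $s^d(G-\hat G)$ by $\sum_{k\le d}e_ks^{d-k}$, and $|P\hat P|\le C\max\{1,|s|\}^{2n}$. Therefore
$$|s^dP\hat P(G-\hat G)|\le Ch_\ell/|s|+C\ell\delta\max\{1,|s|\}^{\ell-1}.$$
Division by $|s|^\ell$ proves (12). ∎

## V. Stability of the Data-Driven Closed Loop

In this section the desired eigenvalues $\tilde\mu_j$ are fixed and differ from all $\mu_i$. Constants may also depend on them and on their distance from the $\mu_i$. For $m=0$ there is no such dependence.

**Theorem 1 (Data-driven closed-loop system).** *Let $\Sigma\in\mathcal B_\Gamma$, let $\ell\le L$ be large and let $\delta\le h_\ell$. Put*
$$\alpha_\ell=\bar\lambda_\ell+\frac{3(1+\ln\ell)}{\ell t_s}.$$
*Then the controller (9) is well defined. There are numbers $\mu_j^c$ with $|\mu_j^c-\tilde\mu_j|\le C^\ell h_\ell$ such that every closed-loop solution satisfies*
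$$\begin{bmatrix}x_k\\u_k\end{bmatrix}=\sum_{j=1}^m\xi_j\,(\mu_j^c)^{k-1}\begin{bmatrix}(\mu_j^c-\mathcal T)^{-1}b\\1\end{bmatrix}+O(e^{\alpha_\ell kt_s}),\qquad k\ge1,\tag{17}$$
*in $L_2(0,1)\times\mathbb C$. The $\xi_j$ are bounded linear functionals of $x_0$ and the initial memory. The constant in the remainder is proportional to the norm of these initial data and may depend on $\ell$.*

*In particular, the closed loop is exponentially stable if all $|\tilde\mu_j|<1$. For $m=0$, one has $\alpha(\Sigma,K)\le\alpha_\ell$.*

By (6), the assignment error is at most $\exp(-\rho\pi^2t_s\ell^3/12+O(\ell^2))$.

*Proof. Gains.* By (3), (8), (11) and Lemma 3(a),
$$\frac{|k_i|}{\mu_i}\le Ci^\kappa\mu_i^{-m}\frac{\mu_i^{2n-2}}{\Pi_i^2}=Ci^\kappa\mu_i^{-m}\prod_{j<i}\Big(\frac{\mu_i}{\mu_j}\Big)^2.$$
By (4), the product is at most $Ce^{-i^3/C}$, whereas $\mu_i^{-m}\le e^{Ci^2}$. Hence $\sum_i|k_i|/\mu_i\le C$ independently of $n$. On $\mathcal Z$ one has $|s-\hat\mu_i|\ge\mu_i/(2\ell)$, so that $|S/\hat D|\le C\ell|s|$.

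*Characteristic function.* The function $F=D(R+GS)$ is analytic for $|s|>\mu_{n+1}$, including infinity. By (8),
$$F=\frac D{\hat D}\tilde D+\Delta,\qquad \Delta=D\hat D(G-\hat G)\,\frac S{\hat D}.$$
With (12), it follows that
$$|\Delta|\le C\ell^2h_\ell\max\{1,|s|^{-\ell}\},\qquad s\in\mathcal Z,\quad |s|\ge2\mu_{n+1}.\tag{18}$$

Let $r_0=(\ell^3h_\ell)^{1/\ell}$. If $|r_0-\mu_j|<\mu_j/\ell$ for some $j$, put $r=\mu_j(1+1/\ell)$. Otherwise put $r=r_0$. The circle $|s|=r$ then lies in $\mathcal Z$, and
$$r_0\le r\le(1+3/\ell)r_0\le e^{\alpha_\ell t_s}.$$
Since $\bar\lambda_\ell\sim-\rho\pi^2n^2/3$ and $\lambda_{n+1}\sim-\rho\pi^2n^2$, one has $r\to0$ and $r\ge2\mu_{n+1}$.

On this circle $|\tilde D|\ge1$, $|\Delta|\le C/\ell$ and $|D/\hat D-1|\le1/4$. Thus $|F-\tilde D|<|\tilde D|$. By Rouché's theorem in the variable $1/s$, the function $F$ has exactly $m$ zeros in $|s|>r$ and none on the circle.

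A fixed small disc around $\tilde\mu_j$ lies in $\mathcal Z$. In that disc $|D\tilde D/\hat D|\ge|s-\tilde\mu_j|/C$, while $|\Delta|\le C^\ell h_\ell$ by (18). Since $C^\ell h_\ell\to0$, Rouché's theorem gives one simple zero $\mu_j^c$ within the claimed distance. These are all the zeros in $|s|\ge r$. In particular, $F(\mu_i)\ne0$ whenever $\mu_i\ge r$.

*Solutions.* Let $X=\sum_{k\ge1}x_ks^{-k}$ and $U=\sum_{k\ge1}u_ks^{-k}$. Equations (2) and (9) give
$$X=(s-\mathcal T)^{-1}(\mathcal Tx_0+bU),\qquad U=\frac{D(V-SY^0)}{F},\qquad Y^0=\sum_i\frac{c_i\mu_i\varphi_i[x_0]}{s-\mu_i}.$$
Here $V$ is a polynomial in $1/s$ that depends linearly on the initial memory. So $U$ is analytic on $|s|\ge r$ except for at most simple poles at the $\mu_j^c$.

If $\mu_i>r$, then $i\le n$ and $F(\mu_i)=D'(\mu_i)w_iS(\mu_i)$. Evaluating $U$ at $\mu_i$ gives $b_iU(\mu_i)=-\mu_i\varphi_i[x_0]$. Hence the singularity of $X$ at $\mu_i$ is removable. Moving the contour of the inverse transform to $|s|=r$ proves (17), with $\xi_j$ the residue of $U$ at $\mu_j^c$. The estimate between samples from Section II gives the last two claims. ∎

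*Remark 2.* Suppose that exact state snapshots $x_1=b,\dots,x_{n+1}$ of the pulse response are available. The functional $\mathcal C=\langle\cdot,b\rangle$ has $w_i=b_i^2$, so it satisfies (3) with $\kappa=4$. Its pulse response obeys $g_{j+k-1}=\langle x_j,x_k\rangle$. Theorem 1 therefore applies with $\ell=2n+1$ and yields a digital dynamic state feedback with decay rate at least $\rho\pi^2n^2/3-O(n)$. ◁

## VI. Optimality of the Decay Rate

Two types of sensor are considered.

- **Type I:** evaluation at the actuated boundary $z=0$.
- **Type II:** $\mathcal C=\langle\cdot,c\rangle$, where the real function $c\in L_2(0,1)$ is among the unknowns.

The systems used in the lower bound are built from their spectral data $(\lambda_i,\gamma_i)$, where $\gamma_i=\phi_i(0)^2$.

**Lemma 5 (Change of spectral data).** *Change finitely many spectral data of (1) to real numbers $(\lambda_i^\#,\gamma_i^\#)$, and put $\varepsilon=\sum_ii(|\lambda_i^\#-\lambda_i|+|\gamma_i^\#-\gamma_i|)$. If $\varepsilon\le1/C$, the new data belong to a plant (1) with the same $\rho$ and*
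$$\|a^\#-a\|_\infty+|q_0^\#-q_0|+|q_1^\#-q_1|\le C\varepsilon.$$

*Proof.* Let $\chi(z,\lambda)$ solve $\rho\chi''+a\chi=\lambda\chi$ with $\chi(0)=1$ and $\chi'(0)=q_0$. Form the finite sum
$$\Omega(z,\zeta)=\sum_i\big[\gamma_i^\#\chi(z,\lambda_i^\#)\chi(\zeta,\lambda_i^\#)-\gamma_i\chi(z,\lambda_i)\chi(\zeta,\lambda_i)\big].$$
We use the Gelfand–Levitan theorem in the following form (see [17], [18, Secs. 1.5, 1.6]). If the $\lambda_i^\#$ are distinct and the $\gamma_i^\#$ are positive, they are the spectral data of the problem with
$$a^\#=a-2\rho\frac{\mathrm d}{\mathrm dz}H(z,z),\qquad q_0^\#=q_0+H(0,0),\qquad q_1^\#=q_1+H(1,1),$$
where $H$ is the unique solution of
$$H(z,\zeta)+\Omega(z,\zeta)+\int_0^zH(z,\tau)\Omega(\tau,\zeta)\,\mathrm d\tau=0,\qquad 0\le\zeta\le z\le1.$$

Both conditions hold for small $\varepsilon$ by (4). For $|\lambda-\lambda_i|\le1$, the Volterra equation for $\chi$ gives $|\chi|+|\partial_\lambda\chi|\le C$ and $|\chi'|+|\partial_\lambda\chi'|\le Ci$. Hence $\|\Omega\|_{C^1}\le C\varepsilon$. A Neumann series gives $\|H\|_\infty\le C\varepsilon$. Differentiating the equation in $\zeta$ and in $z$ then gives $\|H\|_{C^1}\le C\varepsilon$. ∎

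From now on, constants may also depend on the true system $\Sigma$ and on a fixed integer $p\ge0$. Put $\bar\lambda_{\ell,p}=\ell^{-1}\sum_{j=1}^\ell\lambda_{p+\lceil j/2\rceil}$.

**Theorem 2 (Indistinguishable systems).** *Let $\Sigma\in\mathcal B_\Gamma$ have a sensor of type I or II. For every large $\ell$ there are systems $\Sigma_\theta$, $-1\le\theta\le1$, with the same $\rho$, the same sensor type and $\Sigma_0=\Sigma$, such that the following hold.*

*(a) As $\ell\to\infty$, uniformly in $\theta$, the parameters $(a,q_0,q_1)$ of $\Sigma_\theta$ tend to those of $\Sigma$ in $C[0,1]\times\mathbb R^2$, and $\sup_i|w_i^\theta/w_i-1|\to0$. For type II, the weighting functions converge in $L_2$.*

*(b) $g_k^\theta=g_k$ for $k\le\ell$. If $\lambda_{p+1}<0$, then also $\sum_{k\ge1}|g_k^\theta-g_k|\le h_\ell$.*

*(c) Every LTI controller satisfies*
$$\sup_\theta\alpha(\Sigma_\theta,K)\ge\bar\lambda_{\ell,p}-\begin{cases}C\ln\ell/\ell&\text{for type I},\\ C\ell&\text{for type II}.\end{cases}$$

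*Proof. Step 1: A pencil of transfer functions.* Write $\ell=2n-1-\iota$ with $\iota\in\{0,1\}$, and use the notation of Lemma 3 for $I=\{p+1,\dots,p+n\}$. Put
$$h=e^{\ell\bar\lambda_{\ell,p}t_s}\le h_\ell,\qquad \eta=\ell^{-\kappa-4}h.$$
The number $\mu_i^{1-\iota}\Pi_i^2$ is smallest for $i=p+n$, where it equals $h$. Define
$$\nu_i=-\frac{\eta\,\mu_i^{\iota-1}}{w_iP_i(\mu_i)^2},\qquad Q=\sum_{i\in I}w_iP_i,\qquad \check P=\sum_{i\in I}\nu_i\mu_iP_i,\qquad \check Q=\frac{\eta s^\iota+Q\check P}{P}.$$
The numerator of $\check Q$ vanishes at every $\mu_i$, $i\in I$. So $\check Q$ is a polynomial of degree less than $n$.

Let $P^\theta=P+\theta\check P$. Obtain $G_\theta$ from $G$ by replacing its part $Q/P$ with $(Q+\theta\check Q)/P^\theta$. Then
$$G_\theta-G=\frac{\theta\eta s^\iota}{PP^\theta}=O(s^{-\ell-1}),\qquad s\to\infty.\tag{19}$$

By (3) and Lemma 3(a), $\sum_i|\nu_i|\le C\ell^{-3}$. Lemma 3(b) shows that $P^\theta$ has simple real zeros $\mu_i^\theta=\mu_i(1+O(\ell^{-3}))$. On the circle $|s-\mu_i|=\mu_i/\ell$, Lemma 3 gives $|PP^\theta|\ge\mu_i^2\Pi_i^2/(C\ell^2)$. Integrating (19) over this circle bounds the change of the residue by $C\ell\eta/h$. Thus
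$$|\lambda_i^\theta-\lambda_i|+|w_i^\theta/w_i-1|\le C\ell^{-3},\qquad i\in I.\tag{20}$$
All other poles and residues are unchanged.

The first part of (b) is (19). The coefficients of (19) as a series in $1/s$ all have the same sign. If $\mu_{p+1}<1$, the sum of their moduli is therefore
$$|\theta|\eta\prod_{i\in I}(1-\mu_i)^{-1}(1-\mu_i^\theta)^{-1}\le C\eta\le h_\ell.$$

*Step 2: Realization by parabolic systems.* For type I, define $\gamma_i^\theta$ by $w_i^\theta=-\rho\gamma_i^\theta\beta(\lambda_i^\theta)$. Since $|(\ln\beta)'|\le t_s$, (20) gives $|\gamma_i^\theta-\gamma_i|\le C\ell^{-3}$. Lemma 5 applies with $\varepsilon\le C/\ell$ and produces a system with transfer function $G_\theta$.

For type II, apply Lemma 5 to $(\lambda_i^\theta,\gamma_i)$ and take the weighting function $c^\theta=\sum_i(w_i^\theta/b_i^\theta)\phi_i^\theta$. Its coefficients are $c_i(1+O(\ell^{-3}))$. The $\phi_i^\theta$ are orthonormal, and $\phi_i^\theta\to\phi_i$ for each fixed $i$. Hence $c^\theta\to c$ in $L_2$. This proves (a) and (b).

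*Step 3: A constraint on every controller.* Suppose that $\alpha(\Sigma_\theta,K)<t_s^{-1}\ln r$ for all $\theta$. Put
$$D_\theta=\prod_{i\ge1}(1-\mu_i^\theta/s),\qquad N_\theta=D_\theta G_\theta.$$
Both are analytic for $s\ne0$ and affine in $\theta$. Write $D_\theta=D_0+\theta\check D$ and $N_\theta=N_0+\theta\check N$. Then $\check D/D_0=\check P/P$.

Start the closed loop of $\Sigma_\theta$ at $x_0=\phi_i^\theta$. Then $x_k=O(r^k)$. By (2) and $b^\theta\neq0$, the input and the output obey the same bound. Their generating series
$$Y=(1+G_\theta K)^{-1}\frac{c_i^\theta\mu_i^\theta}{s-\mu_i^\theta},\qquad U=-KY$$
therefore converge for $|s|>r$. This holds for every $i$, and $c_i^\theta\ne0$. So $(1+G_\theta K)^{-1}$ and $K(1+G_\theta K)^{-1}$ are analytic in $|s|>r$ and vanish at each $\mu_i^\theta>r$.

The zeros of $D_\theta$ are simple. Consequently the formal series $\Psi_\theta=(D_\theta+N_\theta K)^{-1}$ and $K\Psi_\theta$ are analytic in $|s|>r$. The same is true of
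$$E=(\check D+\check NK)\Psi_0=\sum_{k\ge1}E_ks^{-k}.$$
The definitions give the identity
$$(1+\theta E)(D_0\Psi_\theta+N_0K\Psi_\theta)=1.$$
So $1+\theta E$ has no zeros for any $\theta\in[-1,1]$. In other words, $E$ omits $(-\infty,-1]\cup[1,\infty)$.

The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ sends the unit disc conformally onto this slit plane. Since $E(\infty)=0$, the Schwarz lemma yields $|E(s)|\le2\sigma/(1-\sigma^2)$ with $\sigma=r/|s|$. Cauchy's estimate at $\sigma=1-1/k$ gives $|E_k|\le8kr^k$ for $k\ge2$.

On the other hand, (19) implies
$$E-\frac{\check P}P=\frac{\check ND_0-N_0\check D}{D_0}\,K\Psi_0=O(s^{-\ell-1}).$$
The first $\ell$ coefficients of $E$ thus do not depend on the controller, and
$$\Big|\sum_{i\in I}\nu_i\mu_i^k\Big|=|E_k|\le8kr^k,\qquad 2\le k\le\ell.\tag{21}$$

*Step 4: Evaluation.* One has $\nu_i\mu_i^\ell=-\eta\tau_i$ with
$$\tau_i=\frac{\mu_i^{2n-2}}{w_iP_i(\mu_i)^2},\qquad |\tau_{p+1}|\ge\frac1C,\qquad |\tau_i|\le Ci^\kappa\prod_{p<j<i}\Big(\frac{\mu_i}{\mu_j}\Big)^2.$$
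For type I, all $w_i$ are negative. Then (21) with $k=\ell$ gives $r^\ell\ge\eta/(C\ell)$, which proves (c).

For type II, cancellation must be excluded. For $J>p+1$ put
$$A(\mu)=\prod_{j=p+2}^J(1-\mu_j/\mu)=\sum_kA_k\mu^{-k}.$$
Then $A(\mu_{p+1})\ge1/C$ and $A(\mu_i)=0$ for $p+1<i\le J$. For $i>J$ one has $|A(\mu_i)|\le\prod_{p+1<j<i}\mu_j/\mu_i$, and hence
$$|\tau_iA(\mu_i)|\le Ci^\kappa(\mu_i/\mu_{p+1})^2.$$
These constants do not depend on $J$ or $\ell$. A sufficiently large fixed $J$ therefore gives
$$\Big|\sum_kA_kE_{\ell-k}\Big|=\eta\,\Big|\sum_{i\in I}\tau_iA(\mu_i)\Big|\ge\eta/C.$$
If $r\le1$, (21) now implies $r^{\ell-J}\ge\eta/(C\ell)$. Since $|\bar\lambda_{\ell,p}|\le C\ell^2$, this yields $t_s^{-1}\ln r\ge\bar\lambda_{\ell,p}-C\ell$. For $r>1$ that inequality is trivial. ∎

*Remark 3.* For $k\le\ell$, the number $-kE_k$ is the derivative of the trace $\sum_i(\mu_i^\theta)^k$ at $\theta=0$. Inequality (21) says that an LTI controller cannot compensate a change of this trace that is invisible in the first $\ell$ samples. ◁

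Let $\mathcal U$ be the set of all systems in $\mathcal B_\Gamma$ with a given sensor type. Let $\mathcal U(y)$ consist of those that can produce the data $y$ according to (5). In the spirit of [4], the best growth bound guaranteed by the data is
$$\alpha^*(L,\delta)=\sup_y\ \inf_K\ \sup_{\Sigma^\circ\in\mathcal U(y)}\alpha(\Sigma^\circ,K).$$
Here $y$ ranges over the possible data of the true system and $K$ over all LTI controllers.

**Theorem 3 (Optimal decay rate).** *Let the true system belong to $\mathcal U\cap\mathcal B_{\Gamma/2}$. For $0\le\delta<1$ put*
$$\ell_\delta=\Big(\frac{12\ln(1/\delta)}{\rho\pi^2t_s}\Big)^{1/3}\in(0,\infty],\qquad \ell_*=\min\{L,\ell_\delta\}.$$

*(i) For type I, $\alpha^*(L,0)=\bar\lambda_L+O(\ln L/L)$ as $L\to\infty$.*

*(ii) For both types, $\alpha^*(L,\delta)=-\dfrac{\rho\pi^2}{12}\ell_*^2+O(\ell_*)$ as $\ell_*\to\infty$.*

*Up to the stated remainders, both values are attained by the controller (9) with $m=0$, computed from $y$, $\delta$ and $t_s$ alone.*

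*Proof.* By (6), for every system in $\mathcal B_\Gamma$ and large $\ell$,
$$\ell\le\ell_\delta+\tfrac12\ \Rightarrow\ \delta\le h_\ell,\qquad\qquad \ell\ge\ell_\delta+3\ \Rightarrow\ h_\ell\le\delta.\tag{22}$$

*Lower bounds.* Take $y_k=g_k$. If $\ell_*=L$, use Theorem 2 with $p=0$ and $\ell=L$. Otherwise, use it with $\ell=\lceil\ell_\delta\rceil+3$ and the least $p$ such that $\lambda_{p+1}<0$. In either case all $\Sigma_\theta$ lie in $\mathcal U(y)$, by (a), (b) and (22). Since $\bar\lambda_{\ell,p}=-\rho\pi^2\ell^2/12+O(\ell)$, part (c) gives both lower bounds.

*Choice of $\ell$ from the data.* Let $\ell_{\mathrm{pre}}=\lfloor(\ln(1/\delta))^{1/4}\rfloor$, with the value $\infty$ for $\delta=0$. If $L\le\ell_{\mathrm{pre}}$, take $\ell=L$.

Otherwise, first run the DMD with $\ell_{\mathrm{pre}}$ samples, and let $n_0$ be its order. Set
$$\hat\rho=-\frac{\ln\hat\mu_{n_0}}{t_s\pi^2(n_0-1)^2}.$$
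By (22), Lemma 4 applies to this run for every $\Sigma^\circ\in\mathcal U(y)$. With (4) it gives $|\hat\rho-\rho^\circ|\le C\ell_{\mathrm{pre}}^{-2}$. Hence the value $\hat\ell_\delta$ computed with $\hat\rho$ differs from $\ell_\delta^\circ$ by at most $C(\ln(1/\delta))^{-1/6}$. Take $\ell=\min\{L,\lfloor\hat\ell_\delta\rfloor\}$.

In both cases $\ell=\ell_*+O(1)$, and (22) gives $\delta\le h_\ell^\circ$ for every $\Sigma^\circ\in\mathcal U(y)$.

*Upper bounds.* Theorem 1 now gives $\alpha(\Sigma^\circ,K)\le\bar\lambda_\ell^\circ+O(\ln\ell/\ell)$ uniformly on $\mathcal U(y)$. Lemma 4, applied to $\Sigma$ and $\Sigma^\circ$ with the same data, gives $|\lambda_i^\circ-\lambda_i|\le Ce^{-\ell/C}$ for $i\le n$. By (4), it follows that $|\rho^\circ-\rho|\le Cn^{-2}$, and then that $|\lambda_{n+1}^\circ-\lambda_{n+1}|\le C$. Thus $\bar\lambda_\ell^\circ=\bar\lambda_\ell+O(1/\ell)$. Together with (6), this proves both upper bounds. ∎

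*Remark 4.* The output of a system started at rest is the convolution of its input with $(g_k)$. By Theorem 2(b), the lower bounds therefore hold for any number of experiments from rest, each with at most $L$ samples and inputs $|u_k|\le1$. Among these experiments, a single pulse is asymptotically optimal. ◁

*Remark 5.* Let $n_\omega$ be the number of eigenvalues $\lambda_i>-\omega$, so that $n_\omega=\pi^{-1}\sqrt{\omega/\rho}+O(1)$. In the setting of Theorem 3, the least number of exact samples that guarantees the decay rate $\omega$ is $2\sqrt3\,n_\omega+O(1)$ as $\omega\to\infty$. By Lemma 4, $2n_\omega+1$ samples already identify these eigenvalues accurately. Shifting them beyond $-\omega$ takes asymptotically $\sqrt3$ times as many. ◁

## VII. Example

**System and Data.** The unstable example of [1] has $\rho=1$, $a(z)=7-8(z-\frac12)^2$, $q_0=2$ and $q_1=1$. Let it be actuated and measured at $z=0$. The classical expansion [18, Sec. 1.1]
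$$\lambda_i=-\rho\pi^2(i-1)^2+\int_0^1a(z)\,\mathrm dz+2\rho(q_1-q_0)+o(1)$$
gives $\lambda_i=-\pi^2(i-1)^2+\frac{13}3+o(1)$.

**Optimal Decay Rate.** For even $L\to\infty$, Theorem 3(i) yields
$$-\alpha^*(L,0)=\frac{\pi^2}{12}(L-1)(L-2)-\frac{13}3+o(1).$$
For odd $L$, the term $\pi^2/4$ is added on the right. The sampling time enters only through the remainder. For $\delta\to0$ and $L\ge\ell_\delta$, the optimal decay rate is asymptotic to $(\pi^2/12)^{1/3}(\ln(1/\delta)/t_s)^{2/3}$, however many further samples are taken.

## VIII. Concluding Remarks

With a sensor at the actuated boundary, Krylov-DMD and eigenvalue assignment attain the best growth bound that exact pulse response data allow an LTI digital output feedback, up to a vanishing additive term.

The results are asymptotic for fixed $t_s$. Neither the threshold for the number of samples nor the closed-loop overshoot has been quantified. The lower bounds concern one actuator and one sensor. They do not cover continuous-time state feedback, or controllers that keep learning in closed loop. It remains open whether they hold for interior sensors with exactly known weighting function, and how the constant $1/12$ changes with several sensors and actuators.
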